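\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vu}{\boldsymbol{u}}
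\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\ten}[1]{\boldsymbol{\mathsf{#1}}}

\title{Symmetric Tensor Unfolding at Extensive Rank:\\
Optimal Iteration and a Phase Transition to Perfect Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
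We consider a symmetric tensor of even order $p=2q\ge4$ made of
$r\sim\rho\binom nq$ random spikes and Gaussian noise, at the scale where the
square unfoldings of signal and noise have comparable spectra. Eigenvalue
shrinkage then leaves a positive error, as it does for matrices. We show that
permuting the indices turns the nonlinear part of this error into a semicircular
matrix that is free from the signal. This leads to an iteration whose mean
squared error obeys an exact scalar recursion, and which is optimal, step by
step, among algorithms built from spectral operations and symmetrization. The
recursion has a sharp phase transition with no matrix counterpart. Above an
explicit signal-to-noise ratio $\tau_c(\rho)$ the error tends to zero, and below
it every such algorithm fails. The threshold is finite for
$\rho<1-\kappa^{-1/2}$, where $\kappa=\frac12\binom pq$, and infinite beyond. As
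$\rho\to0$ it tends to $\sqrt\kappa-\sqrt{\kappa-1}$ times the threshold of
unfolding for a single spike. We also prove that polynomials of larger constant
degree reach any prescribed accuracy at every constant $\rho$ and $\tau$. For
$\rho<q/(q+1)$, we deduce a polynomial-time algorithm that recovers almost all
spikes, even when the unfolded noise exceeds the signal by an arbitrary constant
factor.
\end{abstract}

\section{Introduction}

The object of this paper is the spiked tensor
\begin{equation}\label{eq:model}
  \ten X\coloneqq\lambda\sum_{i=1}^r\vv_i^{\otimes p}+\ten Z,
  \qquad p=2q\ge4 .
\end{equation}
The spikes $\vv_i\sim\mathcal N(0,\mI_n/n)$ are independent. The noise
$\ten Z\coloneqq\frac1{p!}\sqrt{p/n}\sum_{\sigma\in\mathfrak S_p}\ten G^\sigma$
is the symmetrization of an independent standard Gaussian tensor $\ten G$. With
$N\coloneqq\binom nq$, we let $n\to\infty$ in the regime
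\begin{equation}\label{eq:regime}
  \frac rN\to\rho\in(0,\infty),\qquad
  \lambda=\tau\sqrt{\frac{q!}{(p-1)!}}\;n^{(p-2)/4},\qquad \tau\in(0,\infty).
\end{equation}
For finitely many orthogonal spikes, \citet{smg} showed that the square
unfolding of $\ten X$ has outlying eigenvalues exactly when the signal-to-noise
ratio (SNR) $\tau$ exceeds $1$. Under~\eqref{eq:regime}, the number of spikes is
proportional to the number of rows of the unfolding. We ask how accurately the
signal can then be estimated, and whether the spikes can still be found.

\subsection{Motivation}

A main reason to use tensors in latent variable models~\citep{aghkt} is that a
tensor can determine many more components than the dimension. The scale
$r\asymp n^q$ is the largest at which the square unfolding is still rank
deficient, so it marks the capacity of unfolding methods.

\citet{smg} observe that the unfolding of a symmetric tensor is
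\emph{hypersymmetric}: its entries are invariant under exchanges of indices
between rows and columns. They find that, once duplicated rows are removed, this
leaves no trace in the limiting spectrum. They ask whether symmetry can ever
have a significant effect, and they propose to combine spectral denoising with
catalecticant (kernel-based) recovery. Both points take a sharp form
under~\eqref{eq:regime}. The spectrum is again that of a matrix model, Wishart
plus Wigner, in which consistent denoising is impossible at any fixed SNR. Any
gain must therefore come from structure that the spectrum does not show.

\subsection{State of the Art}

For one spike, unfolding goes back to \citet{mr}. Sharp thresholds were obtained
by \citet{fd} for independent noise and by \citet{smg} for symmetric noise.
\citet{li} showed that any constant $\tau>0$ can be handled in polynomial time,
with an exponent depending on $\tau$.

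At order four and rank of order $n^2$, the algebraic method of \citet{foobi}
applies to noiseless tensors. Robust versions are due to \citet{mss} and
\citet{hss}. Their guarantees are perturbative: the unfolded noise must be small
in operator norm compared with the signal. A recent preprint studies how rank
can be traded against running time~\citep{beyond}. We know of no exact error
formula or sharp noise threshold in the regime~\eqref{eq:regime}.

For matrices of extensive rank, the optimal eigenvalue shrinkage and its error
are known~\citep{babp,mkmz}. Alternating a spectral step with a projection on
structured matrices is an idea of \citet{cadzow}. Removing the linear part of a
denoiser before reusing its output is the principle of orthogonal and vector
approximate message passing~\citep{mp,rsf}; see \citet{he} for a related scheme
for extensive-rank matrices. The classical analyses of message passing rely on a
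Haar-distributed rotation between the two steps. Here the second step is a
deterministic permutation of entries, and the signal has only $rn=o(N^2)$
degrees of freedom.

\subsection{Contributions}

Let $\kappa\coloneqq\frac12\binom pq$ be the number of square unfoldings of an
order-$p$ tensor. Let $m(\gamma)$ be the error of optimal shrinkage at noise
variance $1/\gamma$, given in~\eqref{eq:shrink} below. Our main result is that
the smallest error achievable with spectral operations and $k$ symmetrizations
is exactly $m(\gamma_k)$, where
\begin{equation}\label{eq:se}
  \gamma_0=\tau^2,\qquad
  \gamma_{k+1}=\tau^2+(\kappa-1)\,\psi(\gamma_k),\qquad
  \psi(\gamma)\coloneqq\frac1{m(\gamma)}-\gamma-\frac1\rho
\end{equation}
(Theorems~\ref{thm:se} and~\ref{thm:opt}). The sequence $\gamma_k$ diverges above
a threshold $\tau_c(\rho)$ and stays bounded below it
(Theorem~\ref{thm:transition}). For $p=4$, the threshold is finite up to
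$r\approx0.211\,n^2$, and it tends to $\sqrt3-\sqrt2\approx0.318$ as $\rho\to0$.
A tensor with order $n^2$ spikes can thus be denoised to any accuracy by a
bounded number of eigendecompositions, at an SNR where plain unfolding would
miss a single spike.

Two further results concern general polynomial-time algorithms. Any prescribed
accuracy can be reached at every $\rho$ and $\tau$ if the exponent of the running
time is allowed to grow (Theorem~\ref{thm:poly}). Denoising followed by an
extension of the catalecticant matrix recovers almost all spikes for
$\rho<q/(q+1)$ and every $\tau>0$ (Theorem~\ref{thm:recovery}). For $p=4$, this
covers $r\sim cn^2$ for every $c<1/3$.

The proofs rest on a freeness property of index permutations
(Proposition~\ref{prop:key}). It extends the observation that a partially
transposed Wishart matrix is semicircular and free from the
original~\citep{aubrun,mingopopa}. The underlying fact, that a diagram factorizes
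in at most one unfolding, is known in many-body physics as the parquet
decomposition~\citep{ddm}. Iterations on asymptotically free graph matrices also
appear in the work of \citet{px} on the Lov\'asz theta function.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:results} states the
results and Section~\ref{sec:discussion} discusses their scope. The proofs
occupy Appendices~\ref{app:proofs}--\ref{app:recovery}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Vectors, matrices and tensors are written $\vx$, $\mM$ and $\ten X$. The
Euclidean norm is $|\cdot|$. The Frobenius, operator and nuclear norms are
$\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. For sequences of random
matrices, we set
\[
  \langle\mM,\mM'\rangle_2\coloneqq\frac1N\E\tr(\mM^\top\mM'),\qquad
  \|\mM\|_2^2\coloneqq\langle\mM,\mM\rangle_2,
\]
and we write $\mM\approx\mM'$ if $\|\mM-\mM'\|_2\to0$. Implicit constants do not
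depend on $n$.

\subsection{Tensor Unfolding}

Matrices are indexed by the $q$-element subsets $I,J$ of $[n]$. The unfolding
$\Psi(\ten X)\coloneqq(q!\,X_{I\sqcup J})_{I,J}$ is the symmetric unfolding of
\citet{smg}, without the vanishing fraction of rows and columns that have a
repeated index. The matrix to be estimated is
\[
  \mA\coloneqq\Psi\Big(\sum_i\vv_i^{\otimes p}\Big)=\mU\mU^\top,\qquad
  U_{Ii}\coloneqq\sqrt{q!}\prod_{a\in I}v_{ia},
\]
and the loss is $\MSE(\hat\mA)\coloneqq\|\hat\mA-\mA\|_2^2$. The trivial
estimator $\rho\mI$ has limiting loss $\rho$.

For a $p$-element set $K$, let $z_K$ be the entry $Z_K$ scaled to unit variance.
Put $W_{IJ}\coloneqq\sqrt{q!/n^q}\,z_{I\cup J}$ if $I\cap J=\varnothing$, and
$W_{IJ}\coloneqq0$ otherwise. Intersecting pairs form a fraction $O(1/n)$ of all
pairs, so~\eqref{eq:regime} gives
\begin{equation}\label{eq:Y0}
  \mY_0\coloneqq\lambda^{-1}\Psi(\ten X)\approx\mA+\tau^{-1}\mW,
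  \qquad\|\mW\|_2\to1 .
\end{equation}
Finally, \emph{symmetrization} is the orthogonal projector
\[
  [\cH\mM]_{IJ}\coloneqq\frac{\mathbf 1_{\{I\cap J=\varnothing\}}}{2\kappa}
  \sum_{I'\cup J'=I\cup J}M_{I'J'} .
\]

\subsection{Useful Tools from Free Probability}

We use the basic theory as presented by \citet{ns}. In a tracial probability
space with trace $\varphi$, we write $\|x\|^2=\varphi(x^*x)$, and $W^*(\cdot)$
denotes the generated von Neumann algebra. Let $a$ have the Marchenko--Pastur
law whose free cumulants all equal $\rho$. It has mean $\rho$, variance $\rho$
and an atom of mass $(1-\rho)^+$ at $0$. The following facts are known
\citep{biane,babp,mkmz}.

\begin{lemma}[Optimal Shrinkage]\label{lem:shrink}
Let $s$ be a centered semicircular element of variance $1/\gamma$, free from
$a$. The Cauchy transform $g(z)=\varphi((z-a-s)^{-1})$ extends continuously from
the upper half-plane to $\R$ and satisfies
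\begin{equation}\label{eq:cubic}
  z=\frac1g+\frac\rho{1-g}+\frac g\gamma .
\end{equation}
The law $\mu_\gamma$ of $a+s$ has density $\mu_\gamma(x)=|\Im g(x)|/\pi$. The
orthogonal projection of $a$ on $W^*(a+s)$ is $\eta_\gamma(a+s)$, at squared
distance $m(\gamma)$ from $a$, where
\begin{equation}\label{eq:shrink}
  \eta_\gamma(x)\coloneqq x-\frac2\gamma\Re g(x),\qquad
  m(\gamma)\coloneqq\frac1\gamma-\frac{4\pi^2}{3\gamma^2}\int\mu_\gamma(x)^3\,dx .
\end{equation}
\end{lemma}

Note that $m(\gamma)>0$, because $a$ does not commute with $a+s$.

\section{Main Results}\label{sec:results}

\subsection{Unfolding Algorithms}

\begin{definition}[Unfolding Algorithm]\label{def:alg}
An \emph{unfolding algorithm} is a finite program, independent of $n$, that
starts from $\mI$ and $\mY_0$. Each instruction creates a symmetric matrix from
earlier ones by one of the following operations:
\begin{enumerate}
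\item a linear combination;
\item $\phi_1(\mM_1)\cdots\phi_j(\mM_j)$ plus its transpose, where the functions
$\phi_i\colon\R\to\R$ act on eigenvalues, are uniformly continuous, and are
bounded if $j\ge2$;
\item a symmetrization $\cH\mM$.
\end{enumerate}
\end{definition}

The class contains continuous eigenvalue shrinkage and projection on the
positive semidefinite cone. It also contains any fixed number of alternating or
operator-splitting steps between these maps and $\cH$, with arbitrary memory.

We single out one member, \emph{iterated unfolding}. With $\gamma_k$ given
by~\eqref{eq:se}, it computes
\begin{equation}\label{eq:alg}
\begin{aligned}
  \hat\mA_k&\coloneqq\eta_{\gamma_k}(\mY_k),\qquad
  \mF_k\coloneqq\frac{\hat\mA_k-\rho\mI}{m(\gamma_k)}-\gamma_k(\mY_k-\rho\mI),\\
  \mY_{k+1}&\coloneqq\rho\mI+
  \frac{\tau^2(\mY_0-\rho\mI)+\kappa\cH\mF_k-\mF_k}{\gamma_{k+1}} .
\end{aligned}
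\end{equation}
Each step costs one eigendecomposition, that is, $O(n^{3q})$ operations. The
matrix $\mF_k$ is the nonlinear part of the estimate. The term
$\kappa\cH\mF_k-\mF_k$ collects its images in the other $\kappa-1$ unfoldings,
which act as new observations of the signal.

\subsection{State Evolution}

\begin{theorem}[State Evolution]\label{thm:se}
For every $k\ge0$, the mean spectral distribution of $\mY_k$ converges weakly to
$\mu_{\gamma_k}$, and $\MSE(\hat\mA_k)\to m(\gamma_k)$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:opt}
If $\hat\mA$ is produced by an unfolding algorithm with at most $k$
symmetrizations, then $\liminf_{n\to\infty}\MSE(\hat\mA)\ge m(\gamma_k)$.
\end{theorem}

For $k=0$, these statements say that the unfolding behaves like the
Wishart-plus-Wigner model, both in its spectrum and in the error of shrinkage.
The two models separate as soon as symmetrization is used.

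\subsection{Phase Transition}

\begin{theorem}[Phase Transition]\label{thm:transition}
Let
\[
  \tau_c(\rho)^2\coloneqq\sup_{\gamma>0}\big\{\gamma-(\kappa-1)\psi(\gamma)\big\},
  \qquad\rho_c\coloneqq1-\kappa^{-1/2}.
\]
\begin{enumerate}
\item If $\tau>\tau_c(\rho)$, then $m(\gamma_k)\to0$ as $k\to\infty$, at a
geometric rate when $\rho<\rho_c$.
\item If $\tau<\tau_c(\rho)$, then $m(\gamma_k)$ decreases to a positive limit.
No unfolding algorithm has an asymptotic error below this limit.
\item The function $\tau_c$ is nondecreasing. It is finite for $\rho<\rho_c$,
infinite for $\rho>\rho_c$, and $\tau_c(0^+)=\sqrt\kappa-\sqrt{\kappa-1}$.
\end{enumerate}
\end{theorem}

\begin{center}
\begin{tabular}{c|ccc}
$p$ & $\kappa$ & $\rho_c$ & $\tau_c(0^+)$\\\hline
$4$ & $3$ & $0.423$ & $0.318$\\
$6$ & $10$ & $0.684$ & $0.162$\\
$8$ & $35$ & $0.831$ & $0.085$
\end{tabular}
\end{center}

\begin{remark}[Critical Rank]
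A dimension count, not used in the proof, explains $\rho_c$. Among symmetric
matrices, those of rank $\rho N$ have relative codimension $(1-\rho)^2$, and the
hypersymmetric ones have relative dimension $1/\kappa$. The rank conditions
outnumber the tensor entries precisely when $\rho<\rho_c$.
\end{remark}

\subsection{Polynomial-Time Denoising and Recovery}

The threshold $\tau_c$ is a limit of unfolding. It can be crossed at a higher
polynomial cost.

\begin{theorem}[Polynomial Estimators]\label{thm:poly}
For all $\rho,\tau>0$ there is a constant $C$ such that, for every sufficiently
large $d$, some polynomial estimator $\hat\mA$ of degree $d$, computable in time
$O(n^{q(d+1)})$, satisfies
$\limsup_{n\to\infty}\MSE(\hat\mA)\le(C/d^{q-1})^d$.
\end{theorem}

Either estimator can serve as the first stage of a decomposition algorithm.

\begin{theorem}[Recovery of the Spikes]\label{thm:recovery}
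Let $\rho<q/(q+1)$, $\tau>0$ and $\varepsilon>0$. There is a randomized
polynomial-time algorithm which, for large $n$ and with probability at least
$1-\varepsilon$, outputs at least $(1-\varepsilon)r$ unit vectors $\hat\vv_j$
such that $|\langle\hat\vv_j,\vv_{i(j)}\rangle|\ge1-\varepsilon$ for all $j$,
with distinct indices $i(j)$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

At extensive rank, hypersymmetry still has no effect on the limiting spectrum of
the unfolding. It nevertheless changes what spectral methods can estimate, from
a positive error at every SNR to a vanishing error above $\tau_c(\rho)$.
Theorem~\ref{thm:recovery} also shows that the hybrid of denoising and
catalecticant methods proposed by \citet{smg} works at a constant fraction of
the maximal rank of the unfolding.

The scope of these results is as follows. The limit $n\to\infty$ is taken before
the number of iterations grows, and the boundary cases $\tau=\tau_c$ and
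$\rho=\rho_c$ are not treated. The lower bound concerns the class of
Definition~\ref{def:alg}; by Theorem~\ref{thm:poly}, it cannot extend to all
polynomial-time algorithms. Theorem~\ref{thm:recovery} may miss a small fraction
of the spikes, and the exponent of its running time depends on $\varepsilon$.

Two extensions seem worth pursuing. With unequal weights, symmetrization should
return a reweighted copy of the signal, so that the state of the recursion
becomes a function. For odd orders there is no square unfolding, and the right
analogue of~\eqref{eq:se} remains to be found.

\appendix

\section{Proofs}\label{app:proofs}

We first describe a family of Gaussian chaoses that multiply like free
variables. We then show that index permutations map products back into this
family. Theorems~\ref{thm:se}--\ref{thm:transition} follow by computations in the
limiting algebra.

\subsection{Diagrams}

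The variables $\xi_{ia}\coloneqq\sqrt n\,v_{ia}$ and $z_K$ are independent
standard Gaussians, denoted collectively by $(\omega_\alpha)$. A \emph{chaos} of
order $d$ is a random matrix with entries
$\sum\mathsf M_{IJ\alpha_1\cdots\alpha_d}
\wick{\omega_{\alpha_1}\cdots\omega_{\alpha_d}}$, where colons denote the Wick
product. Its \emph{kernel} $\mathsf M$ has a row axis, a column axis and $d$
\emph{slots}. We use two standard facts~\citep[Chapter~3]{janson}. First,
$\E\|\mM\|_\F^2\le d!\,\|\mathsf M\|_\F^2$, with equality if the kernel is
symmetric in its slots. Second, a product of two chaoses is the sum, over all
partial matchings of their slots, of the chaoses obtained by contracting the
matched slots. The term of the empty matching is written $\wick{\mM\mM'}$.

For a set $C$ of slots, $\|\mathsf M\|_C$ is the operator norm of the kernel when
the row axis and $C$ index the rows, and all other axes index the columns.

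A \emph{diagram} consists of the following data.
\begin{itemize}
\item \emph{Light} labels, of weight $1$ and with values in $[n]$, and
\emph{heavy} labels, of weight $q$ and with values in $[r]$.
\item Slots, which together cover all labels. A slot is either a heavy and a
light label, standing for $\xi_{ia}$, or $p$ light labels, standing for $z_K$.
\item Disjoint label sets $L$ and $R$, each made of $q$ light labels or of one
heavy label.
\item Constraints requiring some pairs of light labels to differ. These include
all pairs within $L$, within $R$ and within a slot.
\end{itemize}
Let $w$ be the total weight. The $(I,J)$ entry of the associated chaos is
$n^{-(w-q)/2}$ times the sum of the Wick products of the slot variables, over all
allowed assignments that send $L$ onto $I$ and $R$ onto $J$. Up to constant
factors, $\mW$, $\mU$ and $\mU^\top$ are of this form. For two diagrams,
$\wick{\mM\mM'}$ is the sum of the \emph{concatenations} obtained by identifying
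$R$ with $L'$ in all possible ways.

Let $V(C)$ be the set of labels in the slots $C$, and define the \emph{cut}
$\partial C\coloneqq(L\cup V(C))\cap(R\cup V(C^c))$. Then
\begin{equation}\label{eq:flat}
  \|\mathsf M\|_\F=O(\sqrt N),\qquad
  \|\mathsf M\|_C=O\big(n^{(q-w(\partial C))/2}\big).
\end{equation}
The first bound counts assignments. For the second, omit the normalization. A
row index fixes the labels in $L\cup V(C)$ up to $O(1)$ choices, so the row sums
are $O(n^{w-w(L\cup V(C))})$. Likewise, the column sums are
$O(n^{w-w(R\cup V(C^c))})$. Their product is $O(n^{w-w(\partial C)})$ and bounds
the squared norm. This is the usual rule for graph matrices; see \citet{blnv}.

If $C$ is empty or contains all slots, the cut has weight $q$. We call a diagram
\emph{irreducible} if every other cut has weight at least $q+1$. The diagram of
$\mW$ is irreducible, as it has one slot. Those of $\mU$ and $\mU^\top$ are too,
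since a nontrivial cut contains the heavy label and a light one.

A \emph{graph diagram} comes from a loopless multigraph with $p$ dangling edges,
called \emph{legs}, in which every vertex has degree $p$. Edges and legs are the
light labels, and the legs are split into $L$ and $R$. A \emph{noise vertex}
carries one slot, made of its $p$ edges. A \emph{signal vertex} carries its own
heavy label and $p$ slots, one for each of its edges. The two one-vertex graphs
give $\mW$ and $\mT\coloneqq\wick{\mU\mU^\top}$. For a vertex set $B$, let $d(B)$
count the edges and legs leaving $B$. The graph is \emph{admissible} if
$d(B)\ge p$ for all $B\neq\varnothing$.

\begin{lemma}[Crossed Products Are Irreducible]\label{lem:cross}
A concatenation of two admissible graphs $G_1,G_2$ is admissible. If its legs
are split anew into $q$-element sets $L',R'$ with $L'\notin\{L,R\}$, the
resulting diagram is irreducible.
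\end{lemma}

\begin{proof}
Exactly $q$ \emph{middle} edges join $G_1$ to $G_2$. A set $B$ meeting both
graphs thus has $d(B)\ge2p-2q=p$, which proves admissibility.

Suppose first that $C$ is the set of all slots of a vertex set $B$. The weight
$c(B)$ of its cut counts the edges between $B$ and $B^c$, the legs of $R'$ at
$B$, and the legs of $L'$ at $B^c$. Let $B$ be proper and nonempty. After
exchanging $G_1$ and $G_2$ if necessary, both $B_1\coloneqq B\cap G_1$ and
$B_2\coloneqq G_2\setminus B$ are nonempty. Compare $d(B_1)+d(B_2)$ with $c(B)$.
The excess comes from legs of $L'$ on $G_1$ (at most $q-1$), from legs of $R'$
on $G_2$ (at most $q-1$), and from middle edges. Each middle edge adds at most
one to the excess, because one that is counted twice joins $B_1$ to $B_2$ and
lies in the cut. Hence
\[
  c(B)\ge2p-2(q-1)-q=q+2 .
\]

Now suppose that $C$ splits the slots of some signal vertex. Each split vertex
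puts a heavy label in the cut. A cut of weight at most $q$ would therefore have
a single split vertex $x$ and no light label. Let $h$ be the number of slots of
$x$ in $C$. Removing them from $C$ gives a vertex set $B$ with $c(B)=h$, and
adding the others gives $c(B\cup\{x\})=p-h$. Both numbers are at least $q$, so
both equal $q$. By the previous paragraph, $B$ is empty and $B\cup\{x\}$ is the
whole graph. This is impossible, as there are at least two vertices.
\end{proof}

\subsection{Asymptotic Freeness}

Let $\cS$ be the space of symmetric matrices that are fixed finite linear
combinations of irreducible admissible graph diagrams. A \emph{letter} is an
element of $\cS\cup\{\mU,\mU^\top\}$.

\begin{lemma}[Product Formula]\label{lem:product}
Multiplication by a letter is bounded for $\|\cdot\|_2$, uniformly in $n$, on
matrices whose entries are polynomials of bounded degree. For letters of
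compatible sizes,
\[
  \mX\,\wick{\mX_1\cdots\mX_j}\approx\wick{\mX\mX_1\cdots\mX_j}
  +\E[\mX\mX_1]\,\wick{\mX_2\cdots\mX_j}.
\]
Moreover, for $\mS,\mS'\in\cS$,
\[
  \E[\mS\mS']=\langle\mS,\mS'\rangle_2\mI,\quad\E[\mS\mU]=0,\quad
  \E[\mU\mU^\top]=(\rho+o(1))\mI,\quad\E[\mU^\top\mU]=(1+o(1))\mI .
\]
\end{lemma}

\begin{proof}
By linearity, assume that each letter is a single diagram. Contract slots $C$ of
a kernel $\mathsf X$ with slots $C'$ of a kernel $\mathsf M$. The result is a
product of two flattenings, so its Frobenius norm is at most
\begin{equation}\label{eq:contract}
  \min\big\{\|\mathsf X\|_{C^c}\|\mathsf M\|_\F,\;
  \|\mathsf X\|_\F\|\mathsf M\|_{C'}\big\}.
\end{equation}
The first bound, applied to the slot-symmetric kernel of each chaos component,
proves boundedness.

Now let $\mathsf M$ be the kernel of $\wick{\mX_1\cdots\mX_j}$. Each of its
flattenings is a product of flattenings of the letters, tensored with
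identities. Hence $\|\mathsf M\|_{C'}=O(1)$. Consider a nonempty matching. If
$C^c\ne\varnothing$, the term is negligible by irreducibility of $\mX$. Assume
from now on that all slots of $\mX$ are matched.

Suppose that no slot of $\mX_1$ is matched. Then $\partial C'$ contains the row
labels of $\mX_1$, of weight $q$. Let $\mX_h$, with $h\ge2$, be the last letter
that has matched slots. These share a label with the unmatched slots or the
column labels of $\mX_h$. Indeed, this is clear if all its slots are matched, and
otherwise the contrary would give a nontrivial cut of $\mX_h$ of weight at most
$q$. That label is one more element of $\partial C'$, so the term is negligible
by~\eqref{eq:flat} and~\eqref{eq:contract}.

Suppose next that some slot of $\mX_1$ is matched, but that the matching is not
a bijection between the slots of $\mX$ and those of $\mX_1$. The contraction of
these two letters alone then uses a proper nonempty set of slots of one of them.
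It has Frobenius norm $o(\sqrt N)$ by~\eqref{eq:contract}. Contracting with the
remaining letters costs a factor $O(1)$. Only the bijections are left, and they
sum to $\E[\mX\mX_1]\,\wick{\mX_2\cdots\mX_j}$.

In a graph diagram, an edge lies in two slots and a leg in one. Changing the
sign of a coordinate $a\in[n]$ therefore multiplies the $(I,J)$ entry by
$(-1)^{\mathbf 1_{a\in I}+\mathbf 1_{a\in J}}$. Thus $\E[\mS\mS']$ is diagonal,
and it is scalar by invariance under permutations of $[n]$. Next, $\mU$ has
order $q$ in $\xi$, whereas the order of a graph diagram in $\xi$ is a multiple
of $2q$. So $\E[\mS\mU]=0$. The last two identities follow from the definition of
$\mU$.
\end{proof}

There are countably many diagrams, so we may pass to a subsequence along which
all inner products on $\cS$ converge. This is harmless, since our conclusions do
not depend on the subsequence. Let $\bar\cS$ be the resulting Hilbert space,
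after quotient and completion. Let $\cF$ be the full Fock space over
$\R e\oplus\bar\cS$, with $\|e\|=1$, and let $\cF_{\ge2}$ be the closed span of
the words of length at least two. With $\ell$ the creation operator, put
\[
  s(\mS)\coloneqq\ell(\mS)+\ell(\mS)^*,\qquad
  t\coloneqq\sqrt\rho\,\big(\ell(e)+\ell(e)^*\big)+\ell(e)\ell(e)^* .
\]
In the vacuum state, the $s(\mS)$ with $\mS\in\bar\cS$ form a semicircular family,
which is free from the Marchenko--Pastur element $a=t+\rho$
\citep[Lectures~7 and~13]{ns}. We call the $s(\mS)$ \emph{noises}. We identify
each element of the generated algebra with its value on the vacuum.

A \emph{Wick polynomial} $\mP$ is a linear combination of words
$\wick{\mX_1\cdots\mX_j}$ with $\mX_i\in\cS\cup\{\mT\}$, the empty word being
$\mI$. Let $\bar\mP\in\cF$ be the same combination of tensor words, with $\mT$
replaced by $\sqrt\rho\,e$. By Lemma~\ref{lem:product}, multiplication by $\mS$
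acts on Wick polynomials as $s(\mS)$, up to negligible terms. Applying the lemma
to $\mU^\top$ and then to $\mU$ gives, for a word $\mM$,
\[
  (\mA-\rho\mI)\wick{\mM}\approx\wick{\mT\mM}+
  \begin{cases}
  \wick{\mM}+\rho\,\wick{\mM'}&\text{if }\mM=\mT\mM',\\
  0&\text{otherwise},
  \end{cases}
\]
which is the action of $t$. By induction, ordinary polynomials in $\mA$ and
elements of $\cS$ agree with Wick polynomials up to negligible terms, and
conversely. Nonempty words are centered, so the mean joint moments of
$(\mA,\mS_1,\mS_2,\dots)$ converge to those of $(a,s(\mS_1),s(\mS_2),\dots)$. In
particular, $\|\mP\|_2\to\|\bar\mP\|$.

We say that $\mM$ has \emph{limit} $x\in\cF$, and write $\mM\lto x$, if for every
$\varepsilon>0$ some Wick polynomial satisfies
$\limsup\|\mM-\mP\|_2\le\varepsilon$ and $\|x-\bar\mP\|\le\varepsilon$. Limits
are linear and preserve inner products. We have $\mA\lto a$, and
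by~\eqref{eq:Y0}, $\mY_0\lto a+s(\mW)/\tau$.

\begin{lemma}[Functional Calculus]\label{lem:calculus}
If symmetric matrices have bounded self-adjoint limits, then the second
operation of Definition~\ref{def:alg} commutes with taking limits.
\end{lemma}

\begin{proof}
By uniform approximation, we may take the $\phi_i$ Lipschitz. A Lipschitz
function of a self-adjoint element is Lipschitz for the $L^2$ norm of any trace.
As the factors of a product are bounded, the operation is Lipschitz in each
argument. We may thus assume that the arguments are symmetric ordinary
polynomials. Their mean spectral distributions converge in moments to compactly
supported laws. Each $\phi_i$ can therefore be replaced by a polynomial, with an
arbitrarily small limiting error in $L^{2j}$. H\"older's inequality concludes the
proof.
\end{proof}

Let $\mM^\circ$ be $\mM$ with the entries $I\cap J\ne\varnothing$ set to zero,
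and let $\cR\mM\coloneqq\kappa\cH\mM-\mM^\circ$. The map $\cR$ is self-adjoint
and bounded for the Frobenius norm, and
\begin{equation}\label{eq:R2}
  \cH\cR=(\kappa-1)\cH,\qquad
  \cR^2\mM=(\kappa-1)\mM^\circ+(\kappa-2)\cR\mM .
\end{equation}

\begin{proposition}[Symmetrization Creates Free Noise]\label{prop:key}
Let $\mF$ be symmetric with $\mF\lto ct+f$ and $f\in\cF_{\ge2}$. Then
\[
  \kappa\cH\mF-\mF\approx\cR\mF\lto(\kappa-1)\,c\,t+s,
\]
where $s$ is a noise orthogonal to $s(\mW)$ with $\|s\|^2=(\kappa-1)\|f\|^2$.
\end{proposition}

\begin{proof}
All maps involved are bounded, and transposition preserves the length of words.
It suffices to treat $\mF=c\mT+\mP$, where $\mP$ is a symmetric Wick polynomial
with words of length at least two. Forcing a row label to equal a column label
divides the number of assignments by a factor of order $n$. Hence
$\mT^\circ\approx\mT$ and $\mP^\circ\approx\mP$, which gives the first relation.
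On disjoint pairs, $T_{IJ}$ depends only on $I\cup J$, so
$\cR\mT=(\kappa-1)\mT^\circ$.

For disjoint $I,J$, the entry $[\cR\mP]_{IJ}$ is half the sum of $P_{I'J'}$ over
the splittings of $I\cup J$ other than $(I,J)$ and $(J,I)$. So $\cR\mP$ is a
combination of concatenations of admissible graphs, with legs constrained to be
distinct and split anew. By Lemma~\ref{lem:cross}, $\cR\mP\in\cS$. Its limit is
a noise, hence orthogonal to $\bar\mP\in\cF_{\ge2}$. Now~\eqref{eq:R2} gives
\[
  \|\cR\mP\|_2^2=(\kappa-1)\|\mP^\circ\|_2^2+(\kappa-2)\langle\mP,\cR\mP\rangle_2
  \to(\kappa-1)\|f\|^2 .
\]
Finally, $\langle\cR\mP,\mW\rangle_2=(\kappa-1)\langle\mP,\mW\rangle_2\to0$.
\end{proof}

\subsection{State Evolution (Theorem~\ref{thm:se})}

\begin{lemma}[Extrinsic Information]\label{lem:ext}
Let $s$ be a noise of variance $1/\gamma$.
\begin{enumerate}
\item The element $x\coloneqq(\eta_\gamma(a+s)-\rho)/m(\gamma)-\gamma(t+s)$
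equals $\psi(\gamma)t+f$, with $f\in\cF_{\ge2}$ and $\|f\|^2=\psi(\gamma)$.
\item Let $\mathcal C$ be free from $\{t,s\}$. Every element of
$W^*(t+s,\mathcal C)$ is at squared distance at least $m(\gamma)$ from $a$. If
$ct+f$ lies in this algebra and $f\perp t,s$, then $c^2\le\psi(\gamma)\|f\|^2$.
\item The function $\psi$ is nonnegative, nondecreasing in $\gamma$ and
nonincreasing in $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The projection $\hat t\coloneqq\eta_\gamma(a+s)-\rho$ of $t$ satisfies
$\|\hat t\|^2=\langle\hat t,t\rangle=\rho-m$ and
$\langle\hat t,t+s\rangle=\rho$. Thus $\langle\hat t,s\rangle=m$, and
\[
  \varphi(x)=0,\qquad\langle x,s\rangle=0,\qquad\langle x,t\rangle=\rho\psi,
  \qquad\|x\|^2=\rho\psi^2+\psi .
\]
The claim follows because $x$ lies in the Fock space over the span of $t$ and
$s$.

(2) For $b\in W^*(t+s)$, the element $(t-\hat t)b$ is centered. By freeness,
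$t-\hat t$ is then orthogonal to every alternating centered word in $W^*(t+s)$
and $\mathcal C$. This gives the distance bound. If $c\neq0$, the best linear
approximation of $t$ by $t+s$ and $t+f/c$ has squared error
$(1/\rho+\gamma+c^2/\|f\|^2)^{-1}$. This error is at least $m(\gamma)>0$, which
is the stated inequality.

(3) Nonnegativity follows from~(1). For $\gamma'>\gamma$, write $s=s'+s''$ with
free semicircular summands and $\|s'\|^2=1/\gamma'$. Applying~(2) to $x$, with
noise $s'$ and $\mathcal C=W^*(s'')$, gives
$\psi(\gamma)^2\le\psi(\gamma')\psi(\gamma)$.

For $\rho=\rho_1+\rho_2$, enlarge the Fock space so that
$\sqrt\rho\,e=\sqrt{\rho_1}e_1+\sqrt{\rho_2}e_2$ with $e_1,e_2$ orthonormal. The
corresponding elements $t_1,t_2$ and $s$ are free, and $t_1+t_2$ restricts to $t$
on the original space. Then $x-\psi_\rho t_2=\psi_\rho t_1+f$ lies in
$W^*(t_1+s,t_2)$, with $f\perp t_1,s$. By~(2),
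$\psi_\rho^2\le\psi_{\rho_1}\psi_\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]
We show by induction that $\mY_k\lto a+s_k$ for a noise $s_k$ of variance
$1/\gamma_k$. This holds for $k=0$. If it holds for $k$, then
Lemmas~\ref{lem:calculus} and~\ref{lem:ext} give $\mF_k\lto\psi(\gamma_k)t+f$
with $\|f\|^2=\psi(\gamma_k)$. By Proposition~\ref{prop:key}, the numerator in
the definition of $\mY_{k+1}$ has limit
\[
  \big(\tau^2+(\kappa-1)\psi(\gamma_k)\big)t+\tau s(\mW)+s,\qquad
  s\perp s(\mW),\quad\|s\|^2=(\kappa-1)\psi(\gamma_k).
\]
The coefficient of $t$ and the variance of the noise both equal $\gamma_{k+1}$.
This completes the induction. Both claims now follow from
Lemmas~\ref{lem:shrink} and~\ref{lem:calculus}.
\end{proof}

\subsection{Optimality (Theorem~\ref{thm:opt})}

\begin{proof}
We orthogonalize the algorithm, in the spirit of \citet{mw}. Let $y_0$ be the
limit of $\mY_0-\rho\mI$. We construct symmetric matrices $\mF_1,\mF_2,\dots$
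(not those of~\eqref{eq:alg}) and spaces
$\cY_j=\operatorname{span}(y_0,\dots,y_j)$ such that:
\begin{itemize}
\item[(a)] $\mF_j\lto c_jt+f_j\in W^*(\cY_{j-1})$ with $f_j\in\cF_{\ge2}$, and
$\cR\mF_j\lto y_j$;
\item[(b)] every matrix computed before the $(j+1)$-th symmetrization has a
limit in $W^*(\cY_j)$.
\end{itemize}
By Proposition~\ref{prop:key}, each $y_j$ is a multiple of $t$ plus a noise
$s_j$. For $j=0$, (b) is Lemma~\ref{lem:calculus}.

Let $\mM$ be the input of the $(j+1)$-th symmetrization. The length-one component
of its limit lies in the span of $t,s_0,\dots,s_j$. Subtracting from $\mM$ a
suitable combination of $\mI,\mY_0,\cR\mF_1,\dots,\cR\mF_j$ therefore gives a
matrix $\mF_{j+1}$ as in~(a). By~\eqref{eq:R2} and $\cH\mI=0$, the matrix
$\cH\mM$ is a combination of
\[
  \cH\mY_0\approx\mY_0-\rho\mI\qquad\text{and}\qquad
  \kappa\cH\mF_i\approx\mF_i+\cR\mF_i,\quad i\le j+1 .
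\]
Its limit lies in $W^*(\cY_{j+1})$, and Lemma~\ref{lem:calculus} gives~(b).

Let $\Gamma_j$ be the least constant such that $c^2\le\Gamma_j\|s\|^2$ for all
$ct+s\in\cY_j$. We have $\Gamma_0=\tau^2$. Suppose that $\Gamma_j\le\gamma_j$,
and choose $t+s\in\cY_j$ with $\|s\|$ minimal, so that $\|s\|^2=1/\Gamma_j$. The
space $\cY_j$ is spanned by $t+s$ and by pure noises. These are orthogonal to $s$
by minimality, hence free from $\{t,s\}$. So Lemma~\ref{lem:ext}(2) applies to
$W^*(\cY_j)$ with $\gamma=\Gamma_j$.

An element of $\cY_{j+1}$ is $\beta y_0$ plus the limit of $\cR\mF$, where $\mF$
is a combination of $\mF_1,\dots,\mF_{j+1}$. We have $\mF\lto ct+f\in
W^*(\cY_j)$ with $f\in\cF_{\ge2}$, so $c^2\le\psi(\Gamma_j)\|f\|^2$. By
Proposition~\ref{prop:key}, the element has signal coefficient
$\beta+(\kappa-1)c$ and noise variance $\beta^2/\tau^2+(\kappa-1)\|f\|^2$. The
Cauchy--Schwarz inequality yields
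\[
  \Gamma_{j+1}\le\tau^2+(\kappa-1)\psi(\Gamma_j)\le\gamma_{j+1}.
\]
Since $1/m=\psi+\gamma+1/\rho$, the function $m$ is decreasing. Adding unused
symmetrizations if necessary, assume that there are exactly $k$. By~(b) and
Lemma~\ref{lem:ext}(2), the limiting error is at least
$m(\Gamma_k)\ge m(\gamma_k)$.
\end{proof}

\subsection{Phase Transition (Theorem~\ref{thm:transition})}

\begin{proof}
By Lemma~\ref{lem:ext}(3), $\gamma_k$ is nondecreasing. If $\tau>\tau_c$, then
$\gamma_{k+1}\ge\gamma_k+\tau^2-\tau_c^2$, so $m(\gamma_k)\le1/\gamma_k\to0$. If
$\tau<\tau_c$, some $\gamma$ satisfies $\tau^2+(\kappa-1)\psi(\gamma)\le\gamma$.
Then $\gamma_k\le\gamma$ for all $k$, and Theorem~\ref{thm:opt} gives the second
claim. The monotonicity of $\tau_c$ also follows from Lemma~\ref{lem:ext}(3).

It remains to study $\psi$ in two limits. Take imaginary parts
in~\eqref{eq:cubic}, and in~\eqref{eq:cubic} multiplied by $g$. Wherever
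$\mu_\gamma(x)>0$, this gives
\begin{equation}\label{eq:imag}
  \eta_\gamma(x)=x-\frac{2\Re g}\gamma=\frac\rho{|1-g|^2}
  =\frac1{|g|^2}-\frac1\gamma .
\end{equation}

\emph{Large $\gamma$.} We claim that
\begin{equation}\label{eq:dim}
  1-\gamma m(\gamma)=\frac4{3\gamma}\int(\Im g)^2\,d\mu_\gamma
  \longrightarrow\nu\coloneqq\big((1-\rho)^+\big)^2 .
\end{equation}
Points with $|g|\le\gamma^{1/4}$ contribute $o(1)$. At the other points of
positive density, \eqref{eq:imag} gives $|g|^2/\gamma=1-\rho+o(1)$ uniformly.
This proves the claim for $\rho\ge1$. For $\rho<1$, put $u=\sqrt\gamma\,x$. At
those points $\eta_\gamma=O(1/\gamma)$, so
$(\Im g)^2/\gamma=1-\rho-u^2/4+o(1)$, and in particular $|u|\le2$. The density
of $u$ is therefore at most $h(u)+o(1)$ everywhere, where
\[
  h(u)\coloneqq\frac1\pi\sqrt{(1-\rho-u^2/4)^+},\qquad\int h=1-\rho .
\]
On the other hand, $a$ has a kernel of trace $1-\rho$ and $s$ has operator norm
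$2/\sqrt\gamma$. So the set $|u|\le2$ has mass at least $1-\rho$. The density
thus converges to $h$ in $L^1([-2,2])$, and also in $L^3$ because it is bounded.
As $\frac{4\pi^2}3\int h^3=(1-\rho)^2$, we obtain~\eqref{eq:dim}.

It follows that $(\kappa-1)\psi(\gamma)/\gamma\to(\kappa-1)\nu/(1-\nu)$. This
limit exceeds $1$ if $\rho<\rho_c$. In that case $\tau_c<\infty$, and $\gamma_k$
grows geometrically once it diverges. The limit is less than $1$ if
$\rho>\rho_c$, and then $\tau_c=\infty$.

\emph{Small $\rho$.} Fix $\gamma<1$. By~\eqref{eq:imag},
$|g|\le\sqrt\gamma<1$ and $|1-g|^2=1-\gamma x+\gamma+O(\rho)$, uniformly on the
support. Also $m=\rho-\rho^2V$, where
$V\coloneqq\int(|1-g|^{-2}-1)^2d\mu_\gamma$. As $\rho\to0$, the law of
$u=\sqrt\gamma\,x$ tends to the standard semicircle law. Its orthonormal
polynomials $U_j$ satisfy
$(1-\sqrt\gamma\,u+\gamma)^{-1}=\sum_{j\ge0}\gamma^{j/2}U_j(u)$. Hence
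\[
  V\to\frac\gamma{1-\gamma},\qquad
  \psi(\gamma)=\frac V{1-\rho V}-\gamma\to\frac{\gamma^2}{1-\gamma}.
\]
By monotonicity in $\gamma$, the convergence is uniform on $(0,1-\delta]$.

By~\eqref{eq:dim} and monotonicity in $\rho$, there is a $\Gamma$ such that
$(\kappa-1)\psi(\gamma)\ge\gamma$ for all $\gamma\ge\Gamma$ and
$\rho\le\rho_c/2$. For small $\delta$ and then small $\rho$, we also have
$\psi(1-\delta)\ge\Gamma$. So only $\gamma\le1-\delta$ matters in the supremum
defining $\tau_c$, and
\[
  \tau_c(0^+)^2=\max_{0<\gamma<1}
  \Big\{2\kappa-1-\kappa(1-\gamma)-\frac{\kappa-1}{1-\gamma}\Big\}
  =\big(\sqrt\kappa-\sqrt{\kappa-1}\big)^2 .\qedhere
\]
\end{proof}

\section{Polynomial Estimators (Theorem~\ref{thm:poly})}\label{app:poly}

We average a superexponential number of tensor networks. For a single spike,
such families were studied by \citet{kmw} and \citet{li}.

\begin{proof}
For a $p$-element set $K$, rescale the entry $X_K$ to
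\[
  y_K=t_K+\sigma z_K,\qquad
  t_K\coloneqq r^{-1/2}\sum_i\prod_{a\in K}\xi_{ia},\qquad
  \sigma^2\to\frac1{\rho\tau^2}.
\]
Since $\mA\approx\rho\mI+\mA^\circ$, estimating every $t_K$ with mean squared
error $\varepsilon$ gives an estimator of $\mA$ with limiting loss
$\rho\varepsilon$.

Call a simple $p$-regular graph on $d+1$ vertices \emph{primitive} if $d(B)>p$
whenever $2\le|B|\le d-1$. As $d\to\infty$, almost all labeled $p$-regular graphs
have edge expansion bounded below~\citep{bol88}, and contain no vertex set of a
given bounded size that spans more edges than vertices~\citep{bol01}. Such graphs
are primitive. Indeed, by expansion it suffices to consider bounded $|B|$, and
then $d(B)\ge2p-2$ for $|B|=2$ and $d(B)\ge(p-2)|B|>p$ for $|B|\ge3$. There are
at least $c_0^dd^{qd}$ labeled $p$-regular graphs~\citep{bol01}. We can therefore
choose a family $\mathcal G$ of at least $c_1^dd^{(q-1)d}$ pairwise
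non-isomorphic primitive graphs, where $c_0,c_1>0$ depend only on $p$.

Fix a root in each $G\in\mathcal G$ and label its edges by the elements of $K$
in a fixed order. Define
\[
  P_G\coloneqq n^{-q(d-1)/2}\sum\prod_{x\ne\mathrm{root}}y_{K_x}.
\]
The sum runs over injective labelings of the other $q(d-1)$ edges by
$[n]\setminus K$, and $K_x$ is the set of labels at $x$. In $\E[P_Gt_K]$, no
noise variable is repeated and each label occurs at exactly two vertices. All
vertices must thus use the same spike, which gives
\[
  \E[P_Gt_K]\sim n^{q(d-1)/2}\,r^{1-(d+1)/2}\to c\coloneqq(q!/\rho)^{(d-1)/2}.
\]

Expand $\E[P_GP_{G'}]$ in the same way. In a nonzero term, the non-root vertices
of the two graphs fall into blocks $(B,B')$. A block is either the set of
vertices using one spike, or a pair of vertices with the same noise variable. By
parity, the label of an edge leaving $B$ also labels an edge leaving $B'$, and
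conversely. So every block meets both graphs, and an edge whose label is not
shared by the two graphs lies inside a block.

If $u$ edges have unshared labels, the number of labelings times the
normalization is $(1+o(1))n^{u/2}$. The set $B$ spans $q|B|-d(B)/2$ edges. The
sum over the spike of a block, or its noise factor, contributes
$O(r^{1-(|B|+|B'|)/2})$. Each of the finitely many patterns is therefore of
order at most
\[
  \prod_{(B,B')}n^{\,q-(d(B)+d(B'))/4}.
\]
By primitivity, this is $o(1)$ unless there is a single block or all the sets
$B,B'$ are singletons. The single block contributes $c^2+o(1)$, from the pattern
in which only the root edges are shared. A pattern of singletons is an
isomorphism $G\to G'$ that respects the root edges, and each isomorphism
contributes $(1+\sigma^2)^d+o(1)$. There are none if $G\neq G'$, and at most
$(p!)^d$ if $G=G'$. Consequently,
\[
  \limsup_{n\to\infty}\E\Big(\frac1{c|\mathcal G|}\sum_{G\in\mathcal G}P_G-t_K\Big)^2
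  \le\frac{(p!)^d\,(1+\rho^{-1}\tau^{-2})^d}{c^2|\mathcal G|},
\]
which gives the stated bound. Direct summation for all $K$ takes time
$O(n^{q(d+1)})$.
\end{proof}

\section{Recovery of the Spikes (Theorem~\ref{thm:recovery})}\label{app:recovery}

We extend the denoised matrix to a higher order, at which the spikes become
nearly orthogonal. Lifting by intersection with the symmetric subspace follows
\citet{hss}, and the rounding follows \citet{mss} and \citet{ss}. The range
$\rho<q/(q+1)$ comes from a sharp singular value bound, which we prove first.

\subsection{Singular Values of Independent Blocks}

The proof below tests the matrix on vectors of low degree, an approach related to
the Fock space method of \citet{bknpw}.

\begin{lemma}[Independent Blocks]\label{lem:blocks}
Let $(\mX_i,\mPi_i)_{i\le r}$ be independent and identically distributed, with
dimensions $n^{O(1)}$, where $\mPi_i$ is an orthogonal projector,
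$\mX_i\mPi_i=\mX_i$ and $\|\mX_i\|_\op\le1$. Let $\alpha>\beta\ge0$ and $c>0$.
Suppose that $r\|\E\mX_1\mX_1^\top\|_\op\le\beta^2+o(1)$ and that, with
probability at least $1-e^{-n^c}$,
\[
  \|\mX_1^\top\mX_1-\alpha^2\mPi_1\|_\op\le n^{-c},\qquad
  \|\mX_1^\top\mX_2\|_\op\le n^{-c}.
\]
Then, with probability $1-o(1)$, every $\vy=(\vy_i)$ with $\vy_i=\mPi_i\vy_i$
satisfies
\begin{equation}\label{eq:blocks}
  (\alpha-\beta-o(1))|\vy|\le\Big|\sum_i\mX_i\vy_i\Big|
  \le(\alpha+\beta+o(1))|\vy| .
\end{equation}
\end{lemma}

\begin{proof}
Call a random vector $\vy$ \emph{simple} if $\vy_i=\mPi_i\vy_i$,
$|\vy|\le e^{\log^4n}$, and $\vy$ is a sum of functions that each depend on at
most $\log^3n$ blocks. In this proof, norms and inner products are taken in
$L^2(\mathbb P)$. For simple vectors, the exceptional events contribute additive
errors $n^{-\omega(1)}$, which we omit.

Let $\E_i$ integrate out block $i$, and let $D_i\coloneqq1-\E_i$. The
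Cauchy--Schwarz inequality, applied pointwise against a unit vector, gives
\[
  \Big\|\sum_i\E_i\mX_i\vy_i\Big\|\le(\beta+o(1))\|\vy\|,\qquad
  \|\E_i\mX_i\vy_i\|^2=O(1/r)\|\vy_i\|^2 .
\]
The second bound implies
$\sum_i\|D_i\mX_i\vy_i\|^2=(\alpha^2+o(1))\|\vy\|^2$. The $D_i$ are commuting
orthogonal projectors, so for $i\ne j$,
\[
  \langle D_i\mX_i\vy_i,D_j\mX_j\vy_j\rangle
  =\langle D_i\mX_iD_j\vy_i,\;D_j\mX_jD_i\vy_j\rangle .
\]
Expand the two outer projectors using resampled blocks. Each of the four terms
contains a product distributed as $\mX_1^\top\mX_2$, and is at most
$n^{-c}\|D_j\vy_i\|\|D_i\vy_j\|$ in absolute value. The Efron--Stein
decomposition gives $\sum_j\|D_j\vy\|^2\le\log^3n\,\|\vy\|^2$, so the cross terms
sum to $o(\|\vy\|^2)$. By the triangle inequality, \eqref{eq:blocks} holds in
$L^2(\mathbb P)$ for all simple vectors.

Put $\mX\coloneqq[\mX_1\cdots\mX_r]$, $\mPi\coloneqq\operatorname{diag}(\mPi_i)$
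and $\mH\coloneqq\mX^\top\mX-(\alpha^2+\beta^2)\mPi$. Fix $\theta>2\alpha\beta$.
We have shown that $|\langle\vy,\mH\vy\rangle|\le\theta\|\vy\|^2$ for simple
$\vy$. For a basis vector $\ve$ and $h\le\log^2n$, the vectors
$\vy^h\coloneqq(\mH/\theta)^h\mPi\ve$ and $\vy^{h+1}\pm\vy^h$ are simple.
Polarization gives
\[
  \theta\|\vy^{h+1}\|^2=\langle\vy^{h+1},\mH\vy^h\rangle
  \le\frac\theta2\big(\|\vy^h\|^2+\|\vy^{h+1}\|^2\big).
\]
Thus $\|\vy^h\|\le2$, and $\E\|(\mH/\theta)^h\|_\F^2\le n^{O(1)}$ for
$h=\lfloor\log^2n\rfloor$. By Markov's inequality, $\|\mH\|_\op\le\theta+o(1)$
with probability $1-o(1)$. Letting $\theta\downarrow2\alpha\beta$
proves~\eqref{eq:blocks}.
\end{proof}

\subsection{Catalecticant Extension}

Let $\vu_i\coloneqq\vv_i/|\vv_i|$. Let $\mP_j$ be the projector on order-$j$
tensors supported on tuples of distinct indices, and let $\Lambda_j$ be the space
of symmetric tensors in its range. We identify $\Lambda_q$ isometrically with
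$\R^N$, so that the columns of $\mU$ are $\mP_q\vv_i^{\otimes q}$. Put
$\cA_j\coloneqq\operatorname{span}_i(\mP_j\vu_i^{\otimes j})$.

\begin{lemma}[Stable Extension]\label{lem:lift}
Let $\rho<q/(q+1)$ and fix $L>q$. With probability $1-o(1)$, all
$\vx\in\Lambda_L$ satisfy
$\dist(\vx,\cA_L)\le C\dist\big(\vx,\cA_q\otimes(\R^n)^{\otimes(L-q)}\big)$.
\end{lemma}

\begin{proof}
It suffices to prove $\dist(\vx,\cA_{j+1})\le C\dist(\vx,\cA_j\otimes\R^n)$ for
$j\ge q$ and $\vx\in\Lambda_{j+1}$, and to apply this repeatedly to slices.

Let $\mQ$ project on the orthogonal complement of the symmetric tensors of order
$j+1$. It commutes with $\mP_{j+1}$. Define
$\mX_i\vy\coloneqq\mP_{j+1}(\vu_i^{\otimes j}\otimes\vy)$. Removing $\mP_{j+1}$
changes $\mX_i$ by $O(\|\vu_i\|_\infty)$ in operator norm. Moreover,
\[
  \big\langle\mQ(\vu^{\otimes j}\otimes\vy),\vu'^{\otimes j}\otimes\vy'\big\rangle
  =\frac j{j+1}\langle\vu,\vu'\rangle^{j-1}
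  \big(\langle\vu,\vu'\rangle\langle\vy,\vy'\rangle
  -\langle\vu,\vy'\rangle\langle\vy,\vu'\rangle\big).
\]
Both $\|\vu_1\|_\infty$ and $|\langle\vu_1,\vu_2\rangle|$ are at most $n^{-1/4}$,
except with probability $e^{-\Omega(\sqrt n)}$. Square-free monomials are
orthogonal, so $r\|\E\mX_1\mX_1^\top\|_\op\le rj!/n^j\le\rho+o(1)$.
Lemma~\ref{lem:blocks} therefore applies twice with $\beta^2=\rho$: to
$(\mX_i,\mI)$ with $\alpha=1$, and to $(\mQ\mX_i,\mPi_i)$ with
$\mPi_i=\mI-\vu_i\vu_i^\top$ and $\alpha^2=j/(j+1)>\rho$.

Write $\vx=\sum_i\mP_j\vu_i^{\otimes j}\otimes\vy_i+\ve$ with $|\ve|$ minimal.
Then $\vx=\sum_i\mX_i\vy_i+\mP_{j+1}\ve$. Since $\mQ\vx=0$, the lower bound
in~\eqref{eq:blocks} for the second family gives
$\sum_i|\mPi_i\vy_i|^2=O(|\ve|^2)$. The upper bound for the first family then
gives
\[
  \Big|\vx-\sum_i\langle\vy_i,\vu_i\rangle\mP_{j+1}\vu_i^{\otimes(j+1)}\Big|
  \le\Big|\sum_i\mX_i\mPi_i\vy_i\Big|+|\ve|=O(|\ve|).\qedhere
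\]
\end{proof}

\subsection{Recovery Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
We choose a constant $\varepsilon'$ that is small given $\varepsilon$, and a
constant $\delta$ that is small given both. By Theorem~\ref{thm:poly} (or
Theorem~\ref{thm:transition} if $\tau>\tau_c$), Markov's inequality and
$\|\cdot\|_*\le\sqrt N\|\cdot\|_\F$, we can compute $\hat\mA$ with
$\|\hat\mA-\mA\|_*\le\delta r$ with probability at least $1-\varepsilon/2$. All
other events below have probability $1-o(1)$. Convex programs are solved to
inverse polynomial accuracy, which does not affect the estimates.

Put $l\coloneqq p+2$, $h\coloneqq3l/2$, $L\coloneqq h+l$ and
$\mB_j\coloneqq\sum_i\vu_i^{\otimes j}(\vu_i^{\otimes j})^\top$. Uniformly in
$i$, we have $|\vv_i|\to1$ and $|\mP_j\vu_i^{\otimes j}-\vu_i^{\otimes j}|\to0$.
For $i\ne i'$, Gaussian hypercontractivity shows that
$\langle\vu_i,\vu_{i'}\rangle^j$ and
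$\langle\mP_j\vu_i^{\otimes j},\vu_{i'}^{\otimes j}\rangle$ are at most
$n^{-j/2+o(1)}$ in absolute value. Gershgorin's theorem then shows, for $j\ge l$,
that the matrices with columns $\vu_i^{\otimes j}$ and $\mP_j\vu_i^{\otimes j}$
are within $o(1)$ of each other and of an isometry, in operator norm.

\emph{Step 1: extension.} Write $\mB^{(j)}$ for the partial trace of $\mB$ on the
first $j$ tensor factors. By semidefinite programming, find $\mB\succeq0$
supported on $\Lambda_L$ such that
\[
  \|\mB^{(q)}-\hat\mA\|_*\le2\delta r,\qquad\tr(\mB^{(h)}-\mI)^+\le\delta r .
\]
The matrix $\mP_L\mB_L\mP_L$ is feasible. Indeed, it is within $o(r)$ of $\mB_L$
in nuclear norm, $\|\mB_q-\mA\|_*=o(r)$, and $\|\mB_h\|_\op\to1$.

Any solution has $\|\mB^{(q)}-\mA\|_*\le3\delta r$. Thus
$\tr\mB=r+O(\delta r)$, and $\mB$ has trace at most $3\delta r$ on the orthogonal
complement of $\cA_q\otimes(\R^n)^{\otimes(L-q)}$. Let $\mPi$ project on $\cA_L$.
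Applying Lemma~\ref{lem:lift} to the eigenvectors of $\mB$ gives
$\tr\mB(\mI-\mPi)=O(\delta r)$. By the Cauchy--Schwarz inequality,
$\|\mB-\mPi\mB\mPi\|_*=O(\sqrt\delta\,r)$. Up to an error of this order in
nuclear norm, we therefore have
\[
  \mB=\sum_{i,i'}C_{ii'}\,\vu_i^{\otimes L}(\vu_{i'}^{\otimes L})^\top,\qquad
  \mC\succeq0,\qquad\tr\mC=r+O(\sqrt\delta\,r).
\]
Tracing out $l$ factors multiplies $C_{ii'}$ by $\langle\vu_i,\vu_{i'}\rangle^l$.
As $\sum|C_{ii'}|\le r\tr\mC$, the terms with $i\ne i'$ contribute $o(r)$ to
$\mB^{(h)}$. The second constraint now gives
$\sum_i(C_{ii}-1)^+=O(\sqrt\delta\,r)$, and hence
$\sum_i|C_{ii}-1|=O(\sqrt\delta\,r)$. So
$\|\mB^{(h)}-\mB_h\|_*=O(\sqrt\delta\,r)$. After the eigenvalues of $\mB^{(h)}$
are truncated at $1$, its squared Frobenius distance to $\mB_h$ is also
$O(\sqrt\delta\,r)$.

\emph{Step 2: rounding.} With $\vb_i\coloneqq\vu_i^{\otimes l}$, the matrix
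$\mB_h$ is a reshaping of $\sum_i\vb_i^{\otimes3}$. Reshape the estimate in the
same way, and project it on the convex set of order-three tensors whose
flattenings have operator norm at most $2$. This set contains
$\sum_i\vb_i^{\otimes3}$, so the error of the projection $\ten B$ is no larger.
Write $\ten B(\vg)$ for the contraction along the first mode. Since the $\vb_i$
are nearly orthonormal,
\[
  \sum_i\|\ten B(\vb_i)-\vb_i\vb_i^\top\|_\F^2=O(\sqrt\delta\,r).
\]
For small $\delta$, all but $\varepsilon r$ of the summands are at most
$\varepsilon'^2$. Call the corresponding indices \emph{good}.

Let $\vg$ be standard Gaussian, let $i$ be good, and write
$\vg=\langle\vg,\vb_i\rangle\vb_i+\vg^\perp$. The matrix Gaussian series
$\ten B(\vg^\perp)$ has variance parameter at most $4$. Its norm is thus at most
$C\sqrt{\log n}$ with probability at least $1/2$~\citep[Theorem~4.1.1]{tropp}.
Independently, $\langle\vg,\vb_i\rangle\ge C\sqrt{\log n}/\varepsilon'$ with
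probability $n^{-O(1)}$, where the exponent depends on $\varepsilon'$. On both
events, $\ten B(\vg)/\langle\vg,\vb_i\rangle$ is within $2\varepsilon'$ of
$\vb_i\vb_i^\top$ in operator norm. Take its leading left singular vector,
reshape it to size $n\times n^{l-1}$, and take the leading left singular vector
again. The result is within $O(\varepsilon')$ of $\pm\vu_i$. Polynomially many
trials give a list that contains such a vector for every good $i$.

\emph{Step 3: pruning.} For a unit vector $\vx$, put
\[
  H(\vx)\coloneqq\lambda^{-1}\langle\ten X,\vx^{\otimes p}\rangle
  -\frac{r\,(p-1)!!}{n^q},\qquad
  M(\vx)\coloneqq\max_i|\langle\vv_i,\vx\rangle| .
\]
We claim that, uniformly on the sphere,
\begin{equation}\label{eq:prune}
  M(\vx)^p-o(1)\le H(\vx)\le M(\vx)^{p-2}+o(1).
\end{equation}
The noise is negligible, because
$\sup_{\vx}|\langle\ten Z,\vx^{\otimes p}\rangle|=O(1)$~\citep{mr}. With
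$\theta\coloneqq n^{-1/2}\log n$, split each term as
$y^p=\min(y^p,\theta^p)+(y^p-\theta^p)^+$. The first parts sum to
$r(p-1)!!\,n^{-q}+o(1)$ uniformly. This follows from Hoeffding's inequality and a
net of size $e^{O(n\log n)}$, since $r\theta^{2p}\le n^{-2+o(1)}$.

By Gaussian concentration and a union bound, every matrix formed by
$\lfloor n/\log^{3/2}n\rfloor$ of the $\vv_i$ has norm at most $1+o(1)$. Fewer
than this many indices can thus satisfy $|\langle\vv_i,\vx\rangle|>\theta$, and
the corresponding squares sum to at most $1+o(1)$. The sum of the second parts
therefore lies between $M^p-\theta^p$ and $(1+o(1))M^{p-2}$. This
proves~\eqref{eq:prune}.

Keep the candidates with $H(\vx)\ge1-\sqrt{\varepsilon'}$, and output a maximal
subfamily whose pairwise inner products are at most $1/2$ in absolute value.
By~\eqref{eq:prune}, every kept vector has overlap at least $1-\varepsilon$ with
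some spike, and every good spike has a kept vector close to it. The spikes are
pairwise nearly orthogonal, so the output contains at most one vector for each
spike and exactly one for each good spike.
\end{proof}

\end{document}
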